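# The exact complexity exponent of the shrinking projection method for common solution problems in $\ell_p^d$

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to a logarithmic factor, how many steps the shrinking projection method needs in the worst case to reach accuracy $\varepsilon$. The space is $\ell_p^d$ with $1<p<\infty$, or any $d$-dimensional 2-uniformly convex and 2-uniformly smooth space, and $d\ge2$. The method is applied to two or more relatively quasi-nonexpansive mappings with a common fixed point, with one cut for each mapping. Accuracy is measured by the square root of Alber's functional. The number of steps is of order $\varepsilon^{-\gamma_d}$, where $\gamma_2=1$, $\gamma_3=4/3$ and $\gamma_{d+2}=1+\gamma_d/2$. The lower bound already holds for one continuous mapping and the resolvent of one subdifferential. For a single mapping, $\gamma_d$ is the critical exponent for summability of the residuals. Applications are given to Euclidean spaces and to convex minimization.

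**Keywords** Shrinking projection method · Iteration complexity · Relatively quasi-nonexpansive mapping · Maximal monotone operator · Equilibrium problem · Quadratic variation

**Mathematics Subject Classification** 47H05 · 47H09 · 47J25 · 52A20 · 90C60

## 1 Introduction

Monotone inclusions, variational inequalities and equilibrium problems can all be turned into fixed point problems by means of resolvents. Iterating a resolvent gives the proximal point algorithm [14]. Hybrid methods, which go back to Haugazeau [7] (see also [4]), use each evaluation to produce a half-space containing the solutions, and then project the initial point. Their convergence is known in great generality. This paper concerns their speed.

Let $E$ be a real, smooth, strictly convex and reflexive Banach space with normalized duality mapping $J$. Following Alber [1], put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
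For a nonempty closed convex set $C\subset E$, the *generalized projection* $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ over $C$. A mapping $T:C\to C$ is *relatively quasi-nonexpansive* if its fixed point set $F(T)$ is nonempty and $\phi(q,Tx)\le\phi(q,x)$ for all $q\in F(T)$ and $x\in C$.

Three other problems lead to such mappings.

1. For a maximal monotone operator $B$, find a point of $B^{-1}0$. The resolvent is $J_r=(J+rB)^{-1}J$, where $r>0$.
2. For a bifunction $\theta$ on $C\times C$, find a point of $EP(\theta)=\{x\in C:\theta(x,y)\ge0\ \forall y\in C\}$. The resolvent $Q_rx$ is the point $z\in C$ with $r\theta(z,y)+\langle y-z,Jz-Jx\rangle\ge0$ for all $y\in C$.
3. For a continuous monotone mapping $A:C\to E^*$, solve the second problem with $\theta(x,y)=\langle y-x,Ax\rangle$. We write $VI(A,C)$ for the solution set and $F_r$ for the resolvent.

In 2005, Matsushita and Takahashi [12] proved strong convergence of a hybrid method for relatively nonexpansive mappings in Banach spaces. Their method keeps two half-spaces at each step.

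In 2008, Takahashi, Takeuchi and Kubota [18] introduced the *shrinking projection method*, which keeps all the half-spaces. In 2009, Kimura and Takahashi [8] treated families of mappings in Banach spaces. For mappings $T_1,\dots,T_k$, the unrelaxed method is
$$\begin{cases}x_1\in C_1=C,\\ C_{n+1}=\{z\in C_n:\ \phi(z,T_ix_n)\le\phi(z,x_n),\ i=1,\dots,k\},\\ x_{n+1}=\Pi_{C_{n+1}}x_1 .\end{cases}\tag{1.1}$$
Bauschke, Chen and Wang [3] analysed the Hilbert space method without demiclosedness.

In 2013, Saewan, Kumam and Cho [15] used shrinking projections to approximate a point of $F(T)\cap B^{-1}0\cap EP(\theta)\cap VI(A,C)$. Their sets $C_{n+1}$ are cut out with the help of the points
$$u_n=Q_{r_n}\Pi_CJ^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JTJ_{r_n}F_{r_n}x_n\big),\tag{1.2}$$
and satisfy $\phi(z,u_n)\le\phi(z,x_n)$ for $z\in C_{n+1}$. They present the passage to shrinking projections as a computational improvement [15, Remark 3.4], but give no rate. This raises the question of what is gained by keeping every cut.

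Define the *residual* of (1.1) by
$$\operatorname{res}_n=\max_{i\le k}\phi(x_n,T_ix_n)^{1/2}.$$
In a Hilbert space it equals $\max_i\|x_n-T_ix_n\|$, and the usual convergence proof shows that at most $O(\varepsilon^{-2})$ residuals exceed $\varepsilon$. That proof makes no use of the old cuts or of the dimension.

In this paper, motivated by [8,15,18], we find the true exponent in every finite dimension. We assume:

**(E)** $E$ has dimension $d$, with $2\le d<\infty$, and either $E=\ell_p^d$ with $1<p<\infty$, or $E$ is 2-uniformly convex and 2-uniformly smooth.

Define
$$\gamma_2=1,\qquad\gamma_3=\tfrac43,\qquad\gamma_{d+2}=1+\tfrac12\gamma_d .\tag{1.3}$$
Thus $\gamma_d=2-2^{1-d/2}$ for even $d$ and $\gamma_d=2-\frac13\,2^{(5-d)/2}$ for odd $d$.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $\gamma_d$ | 1 | 4/3 | 3/2 | 5/3 | 7/4 | 11/6 | 15/8 |

If the mappings have a common fixed point, the number of residuals above $\varepsilon$ is at most of order $\varepsilon^{-\gamma_d}$, up to a logarithmic factor (Theorem 3.1). This needs no continuity and no error bound. Conversely, for two mappings the residual can stay above $\varepsilon$ throughout the first $c\,\varepsilon^{-\gamma_d}$ steps. For one mapping it can be above $\varepsilon$ that many times (Theorem 3.2). The constants depend on $E$. We know of no published determination of these exponents.

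Several ideas in the proofs have earlier sources. Charging steps to the decrease of a support function is the mean width method of Manselli and Pucci [11]; see also [6]. Balancing a primal area against a dual one is familiar from polytope approximation [2]. Points in convex position underlie the classical bad example for Kelley's method [13, Section 3.3.2], and we order such points along Hilbert's curve [16]. The main new tool is an inequality that removes two dimensions at once (Step 5 of the proof of Theorem 3.1), together with a construction that matches it.

## 2 Preliminaries

From now on $E$ satisfies (E). The letter $K$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $E$ or on the dimension under discussion. We write $a\asymp b$ for $a/K\le b\le Ka$. A *dyadic* number is an integer power of 2. On $\mathbb R^m$ we use the Euclidean norm $|\cdot|$ and the norms $|\cdot|_1$ and $|\cdot|_\infty$. For a set, $|\cdot|$ denotes Lebesgue measure.

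We have $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and
$$\phi(z,x)=\phi(z,y)+\phi(y,x)+2\langle z-y,Jy-Jx\rangle .\tag{2.1}$$

**Lemma 2.1** [1] *A point $y\in C$ equals $\Pi_Cx$ if and only if $\langle z-y,Jy-Jx\rangle\ge0$ for all $z\in C$.*

We call a bifunction $\theta$ *admissible* if $\theta(x,x)=0$, $\theta(x,y)+\theta(y,x)\le0$, $\theta(\cdot,y)$ is upper semicontinuous along segments, and $\theta(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.2** [9,19,21] *Let $B$ be maximal monotone, $\theta$ admissible, and $A$ continuous and monotone. Then $J_r$, $Q_r$ and $F_r$ are single-valued, with fixed point sets $B^{-1}0$, $EP(\theta)$ and $VI(A,C)$. Each is relatively quasi-nonexpansive when its fixed point set is nonempty.*

**Lemma 2.3** (Minkowski and Radon; see [5]) *If $\zeta$ is the centroid of a convex body $\Gamma\subset\mathbb R^m$, then $\zeta-(\xi-\zeta)/m\in\Gamma$ for every $\xi\in\Gamma$.*

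**Lemma 2.4** (Hilbert's curve; see [16]) *If $s\ge1$ is dyadic, the grid $\{0,\dots,s-1\}^2$ has an enumeration $h_1,\dots,h_{s^2}$ with $|h_i-h_j|^2\le K|i-j|$, where $K$ is absolute.*

**Definition 2.5** For a finite sequence $u=(u_n)$ in $\mathbb R^m$, put
$$v(u)=\max_{n_1<n_2<\cdots}\Big(\sum_i|u_{n_{i+1}}-u_{n_i}|_1^2\Big)^{1/2}.$$

This is a seminorm, and it does not increase on passing to a subsequence. The numbers $V_n=v(u_1,\dots,u_n)^2$ satisfy
$$|u_j-u_n|_1^2\le V_j-V_n\qquad(n<j).\tag{2.2}$$

The next lemma collects what we need from (E).

**Lemma 2.6** *The following hold.*

(i) *$\phi(x,y)\le K(\phi(z,x)+\phi(z,y))$ for all $x,y,z\in E$.*

(ii) *For $0<\varepsilon\le1/2$, the ball $\{\|x\|\le3\}$ is covered by at most $K\log^d(1/\varepsilon)$ convex sets $X$ with the following property. There is a linear isomorphism $L:E\to\mathbb R^d$ with $\|L^{-1}\|\le\varepsilon^{-K}$ such that, for $x,y\in X$,*
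$$\phi(x,y)\le K(|Lx-Ly|^2+\varepsilon^4),\qquad|Lx-Ly|^2\le K(\phi(x,y)+\varepsilon^4).$$

(iii) *There is an open ball $U\subset\{0<\|x\|<1\}$ on which $J$ is Lipschitz and $\phi(x,y)\asymp\|x-y\|^2$.*

*Proof* In a 2-uniformly convex and 2-uniformly smooth space, $J$ is Lipschitz and $\phi(x,y)\asymp\|x-y\|^2$ everywhere [20]. All three claims follow.

Let $E=\ell_p^d$. Write $a^{[s]}=|a|^s\operatorname{sgn}a$, coordinatewise for vectors. For real $a,b$,
$$\tfrac1p|a|^p-ab^{[p-1]}+(1-\tfrac1p)|b|^p\asymp|a^{[p/2]}-b^{[p/2]}|^2 .$$
Indeed, both sides are continuous, homogeneous of degree $p$ and positive for $a\ne b$, and both vanish exactly to second order at $a=b\neq0$. Summing over the coordinates gives $\phi(x,y)\asymp|x^{[p/2]}-y^{[p/2]}|^2$ for unit vectors $x,y$.

For unit vectors and $s,t\ge0$ we have $\phi(sx,ty)=(s-t)^2+st\,\phi(x,y)$, and the same identity holds for squared Euclidean distance. Hence
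$$\phi(x,y)\asymp|\Psi x-\Psi y|^2,\qquad \Psi x=\|x\|^{1-p/2}x^{[p/2]},\quad\Psi0=0,$$
for all $x,y$. This proves (i). The same identities give
$$\phi(x,y)\asymp\rho^{2-p}|x^{[p/2]}-y^{[p/2]}|^2\quad\text{if }\|x\|\asymp\|y\|\asymp\rho.\tag{2.3}$$

Take a dyadic $\eta\in(\varepsilon^4/2,\varepsilon^4]$. Cover $[-4,4]^d$ by the boxes whose sides are $[-\eta,\eta]$ or $\pm[\delta/2,\delta]$, with $\delta$ dyadic and $2\eta\le\delta\le4$. For such a box let $\delta_i$ be the largest modulus on the $i$th side, and let $\rho=\max_i\delta_i$. Let $L$ be diagonal with entries $(\delta_i/\rho)^{p/2-1}$.

On $[-\eta,\eta]^d$, both $\phi(x,y)$ and $|Lx-Ly|^2$ are at most $K\eta^2$. On every other box (2.3) applies. A side $\pm[\delta/2,\delta]$ makes comparable contributions to the right side of (2.3) and to $|Lx-Ly|^2$. A side $[-\eta,\eta]$ contributes at most $K\rho^{2-p}\eta^p\le K\varepsilon^4$ to each. This proves (ii). For (iii), take a small ball whose closure misses the coordinate hyperplanes. $\square$

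The last two lemmas allow us to prescribe cuts.

**Lemma 2.7** *If $\|x\|<\|w\|$, there are $\lambda>0$ and a point $s(x,w)\in E$ such that*
$$\phi(z,x)-\phi(z,s(x,w))=2\lambda\langle z-w,Jw\rangle\qquad\forall z\in E .$$

*Proof* The quotient $(\|Jx+\lambda Jw\|^2-\|Jx\|^2)/(2\lambda)$ is less than $\|w\|^2$ for small $\lambda>0$, and it tends to infinity with $\lambda$. Choose $\lambda$ so that it equals $\|w\|^2$, and put $s(x,w)=J^{-1}(Jx+\lambda Jw)$. $\square$

**Lemma 2.8** *Let $(x_n)$ be a sequence of distinct points that is finite or converges to $q$. Suppose $\phi(q,s_n)<\phi(q,x_n)$ for all $n$. Then there is a continuous relatively quasi-nonexpansive $T:E\to E$ with $F(T)=\{q\}$ and $Tx_n=s_n$.*

*Proof* Choose disjoint closed balls about the points $x_n$, of radii at most $1/n$, on which $\phi(q,s_n)<\phi(q,\cdot)$. Let $\beta_n$ be a continuous function from the $n$th ball to $[0,1]$ that equals 1 at $x_n$ and 0 on the boundary. On that ball put
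$$Tx=J^{-1}\big(\beta_n(x)Js_n+(1-\beta_n(x))Jq\big),$$
and put $Tx=q$ elsewhere. Since $\phi(q,J^{-1}\cdot)$ is convex, $\phi(q,Tx)<\phi(q,x)$ for $x\ne q$. This gives $F(T)=\{q\}$ and continuity at $q$. Away from $q$ the family of balls is locally finite, so $T$ is continuous there too. $\square$

## 3 Main results

We state the upper bound for arbitrary nested sets. It covers (1.1), and it covers (1.2) with $y_n=u_n$ whenever the sets have a common point. The normalization in the statement can always be achieved by scaling.

**Theorem 3.1** *Let $E$ satisfy (E). Let $C_1\supset C_2\supset\cdots$ be closed convex sets with a common point $q$. Let $x_1\in C_1$, with $\|x_1\|,\|q\|\le1$, and put $x_n=\Pi_{C_n}x_1$. Suppose that points $y_n\in E$ satisfy*
$$\phi(z,y_n)\le\phi(z,x_n)\qquad\forall z\in C_{n+1}.$$
*Then, for $0<\varepsilon\le1/2$,*
$$\#\{n:\phi(x_n,y_n)\ge\varepsilon^2\}\le K\varepsilon^{-\gamma_d}\log^{d+8}(1/\varepsilon),\tag{3.1}$$
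*where $K$ depends only on $E$.*

*Proof* There are seven steps. The first five concern affine functions.

Let $m\ge0$ and $\Omega=[-1,1]^m$. Call the functions $f_n(\xi)=\langle a_n,\xi\rangle+b_n$, $1\le n\le N$, an *$(m,R)$-system* if $|f_n|\le R$ on $\Omega$, $v(a_1,\dots,a_N)\le R$, and for each $n$ there is $\xi_n\in\Omega$ with
$$f_n(\xi_n)\ge f_j(\xi_n)+1\qquad\forall j>n .$$
Let $N_m(R)$ be the supremum of the lengths of such systems. We shall prove
$$N_m(R)\le KR^{\gamma_{m+2}}\log^6(2R)\qquad(R\ge1).\tag{3.2}$$
Clearly $N_0(R)\le2R+1$. So fix a system with $m\ge1$. In Steps 1–5, distances and diameters in $\Omega$ refer to $|\cdot|_\infty$.

**Step 1. We attach a cell and a core to each index.**

Put $H_n=\max_{j\ge n}f_j$, $H_{N+1}=-\infty$ and $\mu=1/(2m+2)$. For $n<N$, define the *cell*
$$\Gamma_n=\{\xi\in\Omega:f_n(\xi)\ge H_{n+1}(\xi)\}.$$
It is convex and contains all points of $\Omega$ within distance $1/R$ of $\xi_n$. Let $\zeta_n$ be its centroid, and define the *core* $Z_n=\zeta_n+\mu(\Gamma_n-\Gamma_n)$.

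By Lemma 2.3, for each $\xi\in\Gamma_n$ there is $\xi^*\in\Gamma_n$ with $\zeta_n=(\xi+m\xi^*)/(m+1)$. It follows that $\zeta_n+2\mu(\Gamma_n-\Gamma_n)\subset\Gamma_n$. For $j>n$, the affine function $f_n-f_j$ is nonnegative on $\Gamma_n$ and is at least 1 at $\xi_n$. Therefore
$$(f_n-f_j)(\xi)\le(m+1)(f_n-f_j)(\zeta_n)\qquad(\xi\in\Gamma_n),\tag{3.3}$$
$$(f_n-f_j)(\xi)\ge\tfrac12(f_n-f_j)(\zeta_n)\ge\mu\qquad(\xi\in Z_n).\tag{3.4}$$

**Step 2. We attach a scale to each thin cell.**

Let $V_n=v(a_1,\dots,a_n)^2$. For dyadic $\ell$, the *$\ell$-blocks* are the nonempty sets $\{n:i\ell^2\le V_n<(i+1)\ell^2\}$, $i=0,1,\dots$. They are intervals of indices, and the partitions into blocks are nested as $\ell$ varies. There are at most $1+R^2/\ell^2$ blocks. By (2.2), $|a_n-a_j|_1\le\ell$ within a block. Let $e(n,\ell)$ be the first index after the $\ell$-block of $n$.

Let $\rho>0$, and suppose that some point of $\Omega$ within distance $2\rho$ of $\zeta_n$ lies outside $\Gamma_n$. We claim that there is a dyadic $\ell$ such that, with $e=e(n,\ell)$ and $D=32\rho\ell$,
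$$D<(f_n-H_e)(\zeta_n)\le2D,\qquad D\ge\mu,\qquad\ell\le R,\tag{3.5}$$
$$(f_n-f_j)(\zeta_n)\ge16\rho\,|a_n-a_j|_1\qquad(n<j<e).\tag{3.6}$$

Put $\Delta(\ell)=(f_n-H_{e(n,\ell)})(\zeta_n)$. This is nondecreasing in $\ell$ and at least $2\mu$. Call $\ell$ *good* if $\Delta(\ell')>32\rho\ell'$ for all dyadic $\ell'\le\ell$. All small $\ell$ are good.

Let $\ell$ be good, let $n<j<e(n,\ell)$, and suppose $a_j\ne a_n$. Take the smallest $\ell'$ for which $n$ and $j$ lie in one $\ell'$-block. Then
$$(f_n-f_j)(\zeta_n)\ge\Delta(\ell'/2)>16\rho\ell'\ge16\rho|a_n-a_j|_1 .$$
So every good $\ell$ satisfies (3.6). If all $\ell$ were good, (3.6) would hold for all $j>n$. Then $\Gamma_n$ would contain every point of $\Omega$ within distance $16\rho$ of $\zeta_n$, contrary to our assumption.

Let $\ell$ be the largest good number. Then $D<\Delta(\ell)\le\Delta(2\ell)\le2D$. This gives $D\ge\mu$. It also gives $e\le N$, so that $\ell^2\le V_e\le R^2$. The claim is proved. We call $\ell$ the *$\rho$-scale* of $n$.

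**Step 3. We estimate minima on a slice that meets a cell in a small set.**

Let $n$ have $\rho$-scale $\ell$, and let $I=\{s,\dots,e-1\}$ be its $\ell$-block. While working with $I$, we subtract $\langle a_s,\xi\rangle$ from all the functions $f_j$. Their differences are unchanged, and now $|a_j|_1\le\ell$ for $j\in I$.

Let $S\subset\Omega$ be compact and convex, let $\zeta\in S\cap Z_n$, and suppose $\operatorname{diam}(\Gamma_n\cap S)\le\rho$. Put $\psi_j=\min_SH_j$. We show that
$$f_n(\zeta)-2\rho\ell\le\psi_n\le f_n(\zeta),\qquad\psi_{n+1}\le\psi_n-\mu/4,\qquad\psi_n-\psi_e\le KD.\tag{3.7}$$

Let $S_0$ be the set of points of $S$ within distance $2\rho$ of $\zeta$. By (3.4) and (3.6),
$$(f_n-f_j)(\xi)\ge(\tfrac12-\tfrac18)(f_n-f_j)(\zeta_n)\ge\mu/2\qquad(\xi\in S_0,\ n<j<e).\tag{3.8}$$
So a point of $S_0$ lies in $\Gamma_n$ exactly when $f_n\ge H_e$ there. Also $(f_n-H_e)(\zeta)\ge D/2$ by (3.4) and (3.5).

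Let $\xi\in S$ have distance $t>2\rho$ from $\zeta$. The points of $[\zeta,\xi]$ at distance in $(\rho,2\rho]$ from $\zeta$ lie outside $\Gamma_n$. Hence $f_n-H_e\le0$ at the point at distance $\rho$. By concavity,
$$(f_n-H_e)(\xi)\le-\frac{D(t-\rho)}{2\rho}\le-8\ell t .$$
Thus $H_e(\xi)>f_n(\zeta)=H_n(\zeta)$. It follows that both $H_n$ and $H_e$ attain their minima over $S$ in $S_0$. Since $f_n\ge f_n(\zeta)-2\rho\ell$ on $S_0$, the first part of (3.7) holds. By (3.3) and (3.5), $f_n-H_e\le2(m+1)D$ on $S_0$, which gives the third part.

For the second part, let $\xi^*\in S_0$ minimize $H_n$ over $S$. Put $\alpha=\mu/D\le1$ and $\xi=(1-\alpha)\xi^*+\alpha\zeta$. Then $f_n(\xi)\le\psi_n+2\alpha\rho\ell=\psi_n+\mu/16$, and
$$H_e(\xi)\le(1-\alpha)\psi_n+\alpha\big(f_n(\zeta)-D/2\big)\le\psi_n+\mu/16-\mu/2 .$$
Together with (3.8), these inequalities give $H_{n+1}(\xi)\le\psi_n-\mu/4$.

Since $\psi_j$ is nonincreasing in $j$, (3.7) has the following consequence:
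$$\text{for fixed }\rho,\ \ell,\ I\text{ and }S\text{, at most }KD\text{ indices }n\text{ satisfy the hypotheses of this step.}\tag{3.9}$$

**Step 4. We prove (3.2) for $m=1$.**

Put $\rho=R^{-1/3}$. If $|\Gamma_n|>\rho$, then $\int_\Omega(H_n-H_{n+1})\ge2\mu^2\rho$ by (3.4). These integrals have sum at most $4R$. So there are at most $KR/\rho$ such indices.

Every other $n<N$ has a $\rho$-scale $\ell$, with $\mu/(32\rho)\le\ell\le R$. By (3.9) with $S=\Omega$, the number of these indices is at most
$$\sum_\ell K\,\frac{R^2}{\ell^2}\,\rho\ell\le KR^2\rho^2 .$$
Both bounds equal $KR^{4/3}$.

**Step 5. We pass from $m-2$ to $m$.**

Let $m\ge2$ and $n<N$. Put $\omega_n=\operatorname{diam}\Gamma_n$. Choose $g_n\in\Gamma_n-\Gamma_n$ with some coordinate, say the $i$th, equal to $\omega_n$. Among the vectors of $\Gamma_n-\Gamma_n$ whose $i$th coordinate is zero, choose $g_n'$ with the largest norm $\rho_n=|g'_n|_\infty$. Let this norm be attained in coordinate $i'$. Then $1/R\le\rho_n\le\omega_n$.

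There are fewer than $m^2$ pairs $(i,i')$, so it suffices to count the indices with $(i,i')=(1,2)$. All cells, blocks and scales are still those of the full system.

Let $c_n$ be the first coordinate of $\zeta_n$, and put
$$P_n=[c_n-\mu\omega_n/2,\ c_n+\mu\omega_n/2],\qquad\zeta_n(c)=\zeta_n+(c-c_n)g_n/\omega_n .$$
The core $Z_n$ contains the parallelogram
$$Z_n'=\{\zeta_n(c)+tg_n':c\in P_n,\ |t|\le\mu/2\}.$$
By the *shadow* of a set we mean its projection to the first two coordinates.

If $\rho_n>1$, the shadow of $Z'_n$ has area at least $\mu^2$. Some point of $[-1,1]^2$ lies in at least a fraction $\mu^2/4$ of these shadows. Fix the first two variables at that point, and divide the corresponding functions by $\mu$. By (3.4) we obtain an $(m-2,R/\mu)$-system. So at most $KN_{m-2}(R/\mu)$ indices have $\rho_n>1$, which is within the bound (3.2).

For each remaining index, take the dyadic $\rho\le1$ with $\rho/2<\rho_n\le\rho$. Step 2 applies and gives a $\rho$-scale $\ell$. Fix $\rho$, $\ell$ and an $\ell$-block $I=\{s,\dots,e-1\}$, and consider the indices $n\in I$ with these values of $\rho$ and $\ell$. Normalize as in Step 3, and put
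$$\psi_j(c)=\min\{H_j(c,\xi'):\xi'\in[-1,1]^{m-1}\}.$$
These functions are convex and continuous on $[-1,1]$. For $c\in P_n$, Step 3 applies to the slice $S=\{c\}\times[-1,1]^{m-1}$ and the point $\zeta=\zeta_n(c)$.

(a) *We construct disjoint sets of affine functions of one variable.*

Let $\lambda_n$ be an affine function supporting $\psi_n$ at $c_n$. By (3.7), the affine function $\lambda_n(c)-f_n(\zeta_n(c))$ is nonpositive on $P_n$ and is at least $-2\rho\ell$ at the midpoint. Hence
$$-4\rho\ell\le\lambda_n(c)-f_n(\zeta_n(c))\le0\qquad(c\in P_n).\tag{3.10}$$
Since $\omega_n>\rho/2$, the slope of $\lambda_n$ has modulus at most $K\ell$.

Put $\kappa=\mu/16$. If $|c-c_n|>\omega_n$, the slice at $c$ misses $\Gamma_n$, and so $\psi_{n+1}(c)=\psi_n(c)\ge\lambda_n(c)$. On the other hand, $\psi_{n+1}(c_n)\le\lambda_n(c_n)-4\kappa$ by (3.7). Convexity of $\psi_{n+1}$ therefore gives
$$\psi_n(c)\ge\lambda_n(c)+\kappa\big(|c-c_n|/\omega_n-1\big)\tag{3.11}$$
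for $|c-c_n|>\omega_n$. For the other $c\in[-1,1]$, (3.11) holds because $\psi_n\ge\lambda_n$.

Let $\Lambda_n$ be the set of affine functions
$$c\mapsto\lambda_n(c)-\alpha+\sigma(c-c_n),\qquad\kappa\le\alpha\le2\kappa,\quad|\sigma|\le\kappa/\omega_n .$$
In the plane of slopes and intercepts, $\Lambda_n$ has area $2\kappa^2/\omega_n$. Its members have slopes of modulus at most $K\ell$, because $1/\omega_n\le2/\rho=64\ell/D\le K\ell$. Each member lies below $\psi_n$ by (3.11), and exceeds $\psi_{n+1}$ at $c_n$. Since $\psi_j$ is nonincreasing in $j$, the sets $\Lambda_n$ are pairwise disjoint.

(b) *We sort the indices by height.*

Regard $\lambda\in\Lambda_n$ also as a function on $\Omega$ that depends only on the first coordinate. Define its *height* to be
$$\max_{[-1,1]}(\lambda-\psi_e)=\max_\Omega(\lambda-H_e).$$
Since $\lambda\le H_s$, the height is at most $2R$. On $Z'_n$ we have $\lambda\ge f_n-5\rho\ell-3\kappa$ by (3.10), and $f_n-H_e\ge D/2$ by (3.4) and (3.5). As $\rho\ell=D/32$ and $\kappa\le D/16$, we obtain
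$$\lambda-H_e\ge5D/32\ge\mu/8\qquad\text{on }Z_n'.\tag{3.12}$$

Assign to $n$ the dyadic number $h$ for which the largest height in $\Lambda_n$ lies in $(h,2h]$. Then $\mu/16\le h<2R$. Fix $h$ as well. Let $M_I$ be the number of indices in $I$ with the parameters $(\rho,\ell,h)$, and let $\Phi$ be the length of the union of their intervals $P_n$. Sums over $n$ in (b) and (c) run over these indices.

By (3.9), each $c$ lies in at most $KD$ of the intervals $P_n$. The affine functions with slope at most $K\ell$ in modulus and height in $(0,2h]$ form a set of area $4K\ell h$, and this set contains the disjoint sets $\Lambda_n$. These two facts give
$$\sum\omega_n\le KD\Phi,\qquad\sum\frac1{\omega_n}\le K\ell h .$$
By the Cauchy–Schwarz inequality,
$$M_I^2\le K\ell^2h\,\rho\,\Phi .\tag{3.13}$$

(c) *We bound $\rho\Phi$ by the area of a shadow.*

Let $W_I$ be the shadow of $\{\xi\in\Omega:H_s(\xi)-H_e(\xi)\ge h/2\}$. For each of the $M_I$ indices, choose $\lambda\in\Lambda_n$ of height greater than $h$, and put $Y_n=\{\xi\in\Omega:\lambda\ge H_e\}$. This set is convex, and it contains $Z_n'$ by (3.12). Its projection to the first coordinate is an interval $P_n'\supset P_n$. Its shadow contains a segment of length $\mu\rho_n$ parallel to the second axis. So the shadow has area at least $\mu\rho|P_n'|/4$.

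Contract $Y_n$ by the factor $1/2$ towards a maximum point of the concave function $\lambda-H_e$. The resulting subset of $Y_n$ satisfies $H_s-H_e\ge\lambda-H_e\ge h/2$. Thus the part of $W_I$ above $P_n'$ has area at least $\mu\rho|P_n'|/16$.

By the Vitali covering lemma, some disjoint subfamily of the intervals $P_n'$ has total length at least $\Phi/3$. Hence $\rho\Phi\le K|W_I|$, and (3.13) becomes
$$M_I^2\le K\ell^2h\,|W_I| .\tag{3.14}$$

(d) *We sum over the blocks.*

The sets $W_I$ depend only on differences of the $f_j$, so we may return to the original functions. Fix a point of $[-1,1]^2$. For every block $I$ whose set $W_I$ contains it, choose a point $\xi$ above it with $H_s(\xi)\ge H_e(\xi)+h/2$, and choose $j\in I$ with $f_j(\xi)=H_s(\xi)$. At $\xi$, this function exceeds all functions of later blocks by at least $h/2$.

After fixing the first two variables and multiplying by $2/h$, the chosen functions form an $(m-2,2R/h)$-system. Therefore
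$$\sum_I|W_I|\le4N_{m-2}(2R/h).$$
There are at most $2R^2/\ell^2$ blocks. By (3.14), the Cauchy–Schwarz inequality and the induction hypothesis,
$$\Big(\sum_IM_I\Big)^2\le KR^2h\,N_{m-2}(2R/h)\le KR^{2+\gamma_m}\log^6(2R).$$
In the last inequality we used $\gamma_m\ge1$ and $h\ge\mu/16$.

There are at most $K\log^3(2R)$ triples $(\rho,\ell,h)$. So $N\le KR^{1+\gamma_m/2}\log^6(2R)$. By (1.3), this proves (3.2).

**Step 6. We show that a monotone quantity saves one further dimension.**

Let $R\ge1$. Suppose that points $u_1,\dots,u_N\in\mathbb R^d$ satisfy $v(u)\le R$. Suppose also that there are unit vectors $\tau_n,\nu_n$ and numbers $t_1\le\dots\le t_N\le t_1+R$ with
$$\langle u_n-u_j,\tau_n\rangle\ge1,\qquad0\le\langle u_j-u_n,\nu_n\rangle\le t_j-t_n\qquad(n<j).\tag{3.15}$$
We claim that
$$N\le KR^{\gamma_d}\log^7(2R).\tag{3.16}$$

We may assume $u_1=0$ and $t_1=0$. At the cost of a factor $d$, we count only the indices for which the last coordinate of $\nu_n$ is largest in modulus. Write $\tau_n=\alpha_n\nu_n+(\eta_n,0)$, where $|\alpha_n|\le\sqrt d$, $\eta_n\in\mathbb R^{d-1}$ and $|\eta_n|\le K$. Let $u_n'$ consist of the first $d-1$ coordinates of $u_n$. Then
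$$\langle u_n'-u_j',\eta_n\rangle+\sqrt d\,(t_j-t_n)\ge1\qquad(n<j).\tag{3.17}$$

If $n<N$ and $|\eta_n|\le1/(2R)$, then $t_{n+1}-t_n\ge1/(2\sqrt d)$. There are at most $KR$ such indices.

Sort the other indices by the position, sign and dyadic size of a coordinate of $\eta_n$ of largest modulus. This gives at most $K\log(2R)$ classes. In one class, after permuting coordinates and changing a sign, we have $\eta_n=\sigma_n(\xi_n,1)$ with $\xi_n\in[-1,1]^{d-2}$ and $\sigma\le\sigma_n<2\sigma$. Put
$$f_n(\xi)=2\sigma\langle u_n',(\xi,1)\rangle-2\sqrt d\,t_n .$$
Multiplying (3.17) by $2\sigma/\sigma_n\in(1,2]$ shows that these functions form a $(d-2,KR)$-system. Now (3.2) gives (3.16).

**Step 7. We apply (3.16) to the iterates.**

From now on let $V_n=\phi(x_n,x_1)$. Then $V_n\le\phi(q,x_1)\le4$, so $\|x_n\|\le3$. For $n<j$, (2.1) gives
$$V_j-V_n=\phi(x_j,x_n)+2\langle x_j-x_n,Jx_n-Jx_1\rangle\le2\langle x_j-x_n,Jx_j-Jx_1\rangle .\tag{3.18}$$
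Both terms in the middle are nonnegative, by Lemma 2.1.

Call $n$ *bad* if $\phi(x_n,y_n)\ge\varepsilon^2$. For bad $n$, Lemma 2.6(i) and the hypothesis on $y_n$ give
$$\phi(z,x_n)\ge\varepsilon^2/K\qquad\forall z\in C_{n+1}.\tag{3.19}$$
By (3.18), there are at most $K\varepsilon^{-2}$ bad indices. So we may assume that $\varepsilon$ is small.

Fix $X$ and $L$ as in Lemma 2.6(ii). Consider only the bad indices with $x_n\in X$, and put $u_n=Lx_n$. By (3.18) and the bound just obtained,
$$v(u)^2\le K(4+\varepsilon^{-2}\varepsilon^4)\le K .$$
The convex hull of the later points $x_j$ lies in $X\cap C_{n+1}$. By (3.19), its image under $L$ has distance at least $\varepsilon/K$ from $u_n$. So there are unit vectors $\tau_n$ with $\langle u_n-u_j,\tau_n\rangle\ge\varepsilon/K$ for $j>n$.

Define $\tilde\nu_n\in\mathbb R^d$ by $\langle Lz,\tilde\nu_n\rangle=\langle z,Jx_n-Jx_1\rangle$. Then $|\tilde\nu_n|\le\varepsilon^{-K}$. Except for the first index, (3.18) and (3.19) give $|\tilde\nu_n|\ge\varepsilon^2/K$. Discard that index, and sort the others into at most $K\log(1/\varepsilon)$ classes on which $\beta\le|\tilde\nu_n|<2\beta$.

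In one class put $\nu_n=\tilde\nu_n/|\tilde\nu_n|$ and $t_n=V_n/(2\beta)$. By (3.18),
$$0\le\langle u_j-u_n,\nu_n\rangle\le t_j-t_n\le2|u_j-u_n|\le K .$$
After multiplying $u_n$ and $t_n$ by $K/\varepsilon$, we have (3.15) with $R\asymp1/\varepsilon$. Summing (3.16) over the classes and over the sets $X$ gives (3.1). $\square$

The next theorem shows that the exponent cannot be lowered in any of these spaces.

**Theorem 3.2** *Let $E$ satisfy (E), and take $C=E$ and $x_1=0$ in (1.1). There is $K>0$ such that the following hold for all sufficiently small $\varepsilon>0$.*

(1) *There are a continuous relatively quasi-nonexpansive mapping $T$ and a convex quadratic polynomial $g$ with the following properties. For $B=\partial\max\{g,0\}$, the set $F(T)\cap B^{-1}0$ is a single point of norm at most 1. For $T_1=T$ and $T_2=(J+B)^{-1}J$,*
$$\operatorname{res}_n\ge\varepsilon\qquad\text{for every }n\le\varepsilon^{-\gamma_d}/K .$$

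(2) *There is a continuous relatively quasi-nonexpansive mapping $T$ with exactly one fixed point, of norm at most 1, with the following properties. For $k=1$ and $T_1=T$, at least $\varepsilon^{-\gamma_d}/K$ indices satisfy $\operatorname{res}_n\ge\varepsilon$, and $\sum_n\operatorname{res}_n^r=\infty$ for every $0<r<\gamma_d$.*

*Proof* There are four steps.

**Step 1. We construct a long sequence with small quadratic variation.**

Let $m\ge0$, $R\ge1$ and $N=\lceil R^{\gamma_{m+2}}\rceil$. We claim that there are numbers $S_1,\dots,S_m\ge1$, points $\pi_n\in\prod_i[0,S_i]$ and reals $t_n$, for $1\le n\le N$, such that
$$t_j-t_n+|\pi_j-\pi_n|^2\ge1\quad(n<j),\qquad v(t)+v(S\pi)\le KR.\tag{3.20}$$
Here $S$ is the diagonal matrix with entries $S_i$.

For $m=0$, take $t_n=n$.

For $m=1$, choose the integer $k\ge0$ with $2^k\le R^{1/3}<2^{k+1}$, and put $S=2^{k+2}$. Write
$$n-1=\tau_k6^k+\sum_{l<k}(2\tau_l+\beta_l)6^l,$$
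where $\tau_k\ge0$ is an integer, and $\tau_l\in\{0,1,2\}$ and $\beta_l\in\{0,1\}$ for $0\le l<k$. Put
$$t_n=\sum_{l\le k}\tau_l3^l,\qquad\pi_n=\sum_{l<k}\beta_lc_l,\qquad c_l=2^{l+2}-3(7/4)^l .$$
Then $0\le\pi_n\le S$ and $c_l-\sum_{i<l}c_i=(7/4)^l$.

Let $n<j$, and let $l$ be the highest position at which the two expansions differ. If $\tau_l$ differs, then $t_j-t_n\ge1$. Otherwise $\pi_j-\pi_n\ge(7/4)^l$ and $t_j-t_n\ge1-3^l$. Since $(7/4)^2>3$, the first part of (3.20) holds.

For $l<k$, the digits $\tau_l$ and $\beta_l$ change at most $N/6^l$ times as $n$ increases. So each has $v$-seminorm at most $2\sqrt{N/6^l}$. The term $\tau_k3^k$ is monotone, with range at most $N/2^k\le KR$. Using $3^l\le S2^l$ for $l<k$, we get
$$v(t)+v(S\pi)\le KR+KS\sqrt N\sum_{l\ge0}(2/\sqrt6)^l\le KR .$$

Finally, we pass from $m$ to $m+2$. Let the given sequence have length $N'=\lceil R^{\gamma}\rceil$, where $\gamma=\gamma_{m+2}$. Choose a dyadic $s$ with $R^{(2-\gamma)/4}\le s<2R^{(2-\gamma)/4}$, and put $S_{m+1}=S_{m+2}=s$. Using Lemma 2.4, replace each term $(\pi_n,t_n)$ by the group
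$$((\pi_n,h_1),t_n),\ \dots,\ ((\pi_n,h_{s^2}),t_n).$$
The first part of (3.20) is preserved, since distinct grid points have distance at least 1.

Along any subsequence, the squared increments of the grid coordinates within one group have sum at most $Ks^2$. There are fewer than $N'$ increments between groups, each of squared length at most $Ks^2$. So the two new coordinates of $S\pi$ have squared $v$-seminorm at most $KN's^4\le KR^2$. The new length is $N's^2\ge R^{1+\gamma/2}$. Truncating the sequence proves the claim.

**Step 2. We place this sequence in $E$.**

Let $U$ be as in Lemma 2.6(iii), and let $U'\subset U$ be an open ball with centre $w$. In this step the constants may depend on $U'$.

We claim that for small $\varepsilon$ there are $N\ge\varepsilon^{-\gamma_d}/K$, points $w_1,\dots,w_{N+1}\in U'$ and a convex quadratic polynomial $g$ with $g(0)=g(w_{N+1})=0$, such that the following holds. With $B=\partial\max\{g,0\}$ and $y_n=(J+B)^{-1}Jw_n$,
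$$\langle w_j-w_n,Jw_n\rangle>0,\qquad\phi(w_j,y_n)<\phi(w_j,w_n),\qquad\phi(w_n,y_n)\ge\varepsilon^2\tag{3.21}$$
for $1\le n<j\le N+1$.

Apply Step 1 with $m=d-2$ and $R$ large. Append $\pi_{N+1}=\pi_N$ and $t_{N+1}=1+\max_{n\le N}t_n$, which preserves (3.20). Put
$$u_n=(S\pi_n,\ -t_n-2|\pi_n|^2)\in\mathbb R^{d-1}.$$
These points are distinct. Since $\big||\pi_j|^2-|\pi_n|^2\big|\le2|S\pi_j-S\pi_n|_1$, we have $v(u)\le K_0R$ for a constant $K_0$. The numbers $\sigma_n=v(u_1,\dots,u_n)^2/(K_0R)^2$ increase strictly in $[0,1]$.

Fix a linear decomposition $E=\mathbb R^{d-1}\oplus\mathbb Rw$, and write $x'$ for the first component of $x$. The norm is $C^1$ near $w$, with positive derivative in the direction $w$. So $x\mapsto(x',\|x\|)$ has a Lipschitz local inverse near $w$.

For a small constant $\beta>0$, put $\eta=\beta/(K_0R)$, and define $w_n$ near $w$ by
$$w_n'=\eta(u_n-u_{N+1}),\qquad\|w_n\|=\|w\|+\beta\sigma_n .$$
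By (2.2), $\|w_j-w_n\|^2\le K\beta^2(\sigma_j-\sigma_n)$ for $n<j$, with $K$ independent of $\beta$. Hence
$$2\langle w_j-w_n,Jw_n\rangle=\|w_j\|^2-\|w_n\|^2-\phi(w_j,w_n)\ge(2\|w\|\beta-K\beta^2)(\sigma_j-\sigma_n).$$
Fix $\beta$ so small that this is positive and that all $w_n$ lie in the ball concentric with $U'$ of half its radius. The first inequality in (3.21) follows.

For $x\in E$, write $u_{N+1}+x'/\eta=(S\pi(x),b(x))$. This defines affine maps $\pi$ and $b$. Put
$$G(x)=b(x)+2|\pi(x)|^2+t_{N+1},\qquad g=\delta\eta^2G,$$
where $\delta>0$ is a small constant to be fixed below. Then $G(0)=G(w_{N+1})=0$, and $G(w_n)=t_{N+1}-t_n\ge1$ for $n\le N$. Since $S_i\ge1$ and $\pi_n\in\prod[0,S_i]$, for $\|y-w_n\|\le\eta$ we have
$$|\pi(y)-\pi_n|\le K\|y-w_n\|/\eta,\qquad\|\nabla G(y)\|\asymp1/\eta .\tag{3.22}$$

Fix $n\le N$ and write $y=y_n$. We have $Jw_n-Jy\in By$ and $\nabla g(w_n)\in Bw_n$. By monotonicity of $B$,
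$$\langle w_n-y,Jw_n-Jy\rangle\le K\delta\eta\|w_n-y\| .$$
By monotonicity of $J$, the same inequality holds with $y$ replaced by any $\tilde y\in[w_n,y]$. If $\tilde y\in U$, its left side is $\frac12(\phi(w_n,\tilde y)+\phi(\tilde y,w_n))\ge\|w_n-\tilde y\|^2/K$, so that $\|w_n-\tilde y\|\le K\delta\eta$. For large $R$ the segment therefore stays in $U$, and $\|w_n-y\|\le K\delta\eta$.

For small $\delta$, (3.22) gives $|G(y)-G(w_n)|+|\pi(y)-\pi_n|\le K\delta$. In particular $G(y)>0$, and so $Jw_n-Jy=\nabla g(y)$. This functional has norm at least $\delta\eta/K$. By Lemma 2.6(iii),
$$\phi(w_n,y)\ge(\delta\eta)^2/K .\tag{3.23}$$

For $j>n$, Taylor's formula and (3.20) give
$$\langle y-w_j,\nabla G(y)\rangle=G(y)-G(w_j)+2|\pi(y)-\pi_j|^2\ge t_j-t_n+|\pi_n-\pi_j|^2-K\delta>0,$$
once $\delta$ is fixed small enough. Thus $\langle w_j-y,Jy-Jw_n\rangle>0$, and (2.1) gives the second inequality in (3.21). The third follows from (3.23) on taking $R=c/\varepsilon$ with a small constant $c$.

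**Step 3. We prove (1).**

Apply Step 2 with $U'=U$. Put $w_0=0$ and $q=w_{N+1}$. The norms $\|w_n\|$ increase strictly. By (3.21) and Lemmas 2.7 and 2.8, there is a continuous relatively quasi-nonexpansive $T$ with $F(T)=\{q\}$ and
$$Tw_n=s(w_n,w_{n+1})\qquad(0\le n<N).$$
Both $0$ and $q$ belong to $B^{-1}0$.

We show by induction that, for $0\le n\le N$, we have $x_{n+1}=w_n$ and $w_j\in C_{n+1}$ for all $j\ge n$. This is clear for $n=0$. Suppose that it holds for some $n<N$. The cut given by $T_2$ at $w_n$ is trivial if $n=0$, and otherwise it retains all later points by (3.21). The cut given by $T$ is the half-space
$$\{z:\langle z-w_{n+1},Jw_{n+1}\rangle\ge0\}.$$
It contains $w_j$ for all $j\ge n+1$, and its point of least norm is $w_{n+1}$. Hence $x_{n+2}=w_{n+1}$, and the induction is complete.

By (3.21), $\operatorname{res}_n\ge\varepsilon$ for $2\le n\le N+1$. Also $T0=2w_1$, so $\operatorname{res}_1\ge\varepsilon$ for small $\varepsilon$.

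**Step 4. We prove (2).**

Apply Step 2 repeatedly, starting with $U_1=U$ and $\varepsilon_1=\varepsilon$. After stage $l$, choose a ball $U_{l+1}$ centred at the last point of that stage, with radius at most $1/l$ and closure in $U_l$. Take it so small that the two strict inequalities in (3.21) remain true when $w_j$ is replaced by any point of $\overline{U_{l+1}}$. For $l\ge2$, take $\varepsilon_l\le1/l$ so small that the length $N_l$ of stage $l$ is at least $\varepsilon_l^{-\gamma_d+1/l}$.

List the first $N_l$ points of the successive stages as $w_1,w_2,\dots$, together with their points $y_1,y_2,\dots$. Then $w_n$ converges to a point $q\in U$. The strict inequalities in (3.21) hold for all $n<j$, and also with $q$ in place of $w_j$.

Starting from $C_1=E$ and $x_1=0$, define points $s_i$ and sets $C_{i+1}$ recursively. Let $w_n$ be the first listed point that is not among $x_1,\dots,x_{i-1}$. We maintain the property that $C_i$ contains $q$ and all $w_j$ with $j\ge n$.

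- If $x_i=w_n$, put $s_i=y_n$.
- Otherwise $\|x_i\|<\|w_n\|$, because $x_i$ is the unique point of least norm in $C_i$. Put $s_i=s(x_i,w_n)$.

Let $C_{i+1}=\{z\in C_i:\phi(z,s_i)\le\phi(z,x_i)\}$ and $x_{i+1}=\Pi_{C_{i+1}}0$. In both cases the property is maintained and $\phi(q,s_i)<\phi(q,x_i)$. In the second case $x_{i+1}=w_n$. So every $w_n$ is visited.

Each cut removes $x_i$, so the iterates are distinct. Moreover $\phi(q,x_i)\le\|q\|^2-\|x_i\|^2\to0$, so $x_i\to q$. Lemma 2.8 provides a mapping $T$ with $Tx_i=s_i$, and (1.1) generates exactly this sequence.

Stage $l$ supplies $N_l$ residuals of size at least $\varepsilon_l$. The first stage gives the required count. For $r<\gamma_d$ we have $N_l\varepsilon_l^r\to\infty$, so the series diverges. $\square$

We now return to the four problems of [15], with one cut for each.

**Corollary 3.3** *Let $E$ satisfy (E), and let $C\subset E$ be closed and convex. Let $T:C\to C$ be relatively quasi-nonexpansive, $B$ maximal monotone with $D(B)\subset C$, $\theta$ admissible, and $A:C\to E^*$ continuous and monotone. Suppose that $\|x_1\|\le1$ and that*
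$$F(T)\cap B^{-1}0\cap EP(\theta)\cap VI(A,C)$$
*meets the closed unit ball. At step $n$ of (1.1), use the mappings $T$, $J_{r_n}$, $Q_{r_n}$ and $F_{r_n}$, where $r_n>0$. Let $\mathcal N(\varepsilon)$ be the supremum, over all such data, of the first $n$ with $\operatorname{res}_n<\varepsilon$. Then, for small $\varepsilon$,*
$$K^{-1}\varepsilon^{-\gamma_d}\le\mathcal N(\varepsilon)\le K\varepsilon^{-\gamma_d}\log^{d+8}(1/\varepsilon).$$

*Proof* By Lemma 2.2, every $C_n$ contains the common solutions. Apply Theorem 3.1, taking for $y_n$ the image of $x_n$ at which the residual is attained. For the lower bound use Theorem 3.2(1) with $C=E$, $A=0$, $\theta=0$ and $r_n=1$. Then $Q_1$ and $F_1$ are the identity. $\square$

**Corollary 3.4** *Let $E$ satisfy (E). For relatively quasi-nonexpansive mappings with a common fixed point, the residuals of (1.1) satisfy $\sum_n\operatorname{res}_n^r<\infty$ for every $r>\gamma_d$. There is a single continuous such mapping for which the series diverges for every $0<r<\gamma_d$.*

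*Proof* After scaling, sum (3.1) over dyadic values of $\varepsilon$. The second assertion is Theorem 3.2(2). $\square$

**Remark 3.5** We comment on the scope of these results.

1. For spaces satisfying (E), they add a rate with the best exponent to the convergence theory of shrinking projections. Keeping all cuts improves the exponent 2 by $2-\gamma_d$, and this gain is halved whenever the dimension increases by two.
2. They concern the shrinking projection method and count its steps. Other methods can be faster; see [10] for Halpern's iteration with one nonexpansive mapping and [17] for an ellipsoid method with resolvents.
3. We do not determine the logarithmic factor. For one mapping we determine the exponent for the number of large residuals, but only bound from above the time of the first small one. The mapping $T$ in Theorem 3.2 need not be nonexpansive, so the exponent for families of nonexpansive mappings may be smaller.

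## 4 Applications

### 4.1 Application to Hilbert spaces

Let $E$ be the Euclidean space $\mathbb R^d$, with $d\ge2$. Then $\phi(x,y)=|x-y|^2$, and $\Pi_C$ is the metric projection $P_C$. The results take a purely geometric form.

**Theorem 4.1** *Let $C_1\supset C_2\supset\cdots$ be closed convex subsets of $\mathbb R^d$ with a common point. Let $x_1\in C_1$ and $x_n=P_{C_n}x_1$. Then*
$$\sum_n\operatorname{dist}(x_n,C_{n+1})^r<\infty\qquad\forall r>\gamma_d .$$
*There is such a sequence of sets for which the series diverges for every $0<r<\gamma_d$.*

*Proof* After scaling, apply Theorem 3.1 with $y_n=P_{C_{n+1}}x_n$ and sum over dyadic $\varepsilon$. In the example of Theorem 3.2(2), $\operatorname{dist}(x_n,C_{n+1})\ge|x_n-Tx_n|/2$. $\square$

**Corollary 4.2** *Let $T_1,\dots,T_k$ be quasi-nonexpansive self-mappings of a closed convex set $C\subset\mathbb R^d$, with common fixed point set $\Theta\neq\emptyset$. For $N\ge2$, the sequence (1.1) satisfies*
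$$\min_{n\le N}\max_{i\le k}|x_n-T_ix_n|\le K\operatorname{dist}(x_1,\Theta)\Big(\frac{\log^{d+8}N}{N}\Big)^{1/\gamma_d},$$
*where $K$ depends only on $d$. For $k\ge2$, no such bound holds with an exponent larger than $1/\gamma_d$.*

*Proof* The case $x_1\in\Theta$ is trivial. Otherwise translate and scale so that $x_1=0$ and $\operatorname{dist}(0,\Theta)=1$. Let $\varepsilon$ be a large constant multiple of $(N^{-1}\log^{d+8}N)^{1/\gamma_d}$. If $\varepsilon\le1/2$, the right side of (3.1) is less than $N$. If $\varepsilon>1/2$, use $|x_1-T_ix_1|\le2$. The last assertion follows from Theorem 3.2(1). $\square$

### 4.2 Application to convex minimization

**Theorem 4.3** *Let $f$ be a proper lower semicontinuous convex function on $\mathbb R^d$, $d\ge2$, with a nonempty set $\Theta$ of minimizers. Let $r>0$, $x_1\in C_1=\mathbb R^d$, and*
$$\begin{cases}y_n=\operatorname{argmin}_y\{f(y)+\frac1{2r}|y-x_n|^2\},\\ C_{n+1}=\{z\in C_n:|z-y_n|\le|z-x_n|\},\\ x_{n+1}=P_{C_{n+1}}x_1 .\end{cases}$$
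*Then, for $N\ge2$,*
$$\min_{n\le N}f(y_n)-\min f\le\frac{K\operatorname{dist}(x_1,\Theta)^2}{r}\Big(\frac{\log^{d+8}N}{N}\Big)^{1/\gamma_d},$$
*where $K$ depends only on $d$.*

*Proof* Let $q=P_\Theta x_1$. Then $|y_n-q|\le|x_n-q|\le|x_1-q|$. Since $(x_n-y_n)/r\in\partial f(y_n)$,
$$f(y_n)-f(q)\le r^{-1}|x_n-y_n|\,|x_1-q| .$$
Apply Corollary 4.2 to the resolvent of $\partial f$. $\square$
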